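# Interaction-Grounded Learning Under Noisy Personalized Feedback: the Tournament Learner and its Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In interaction-grounded learning, a contextual bandit learner never sees its binary reward. It sees only a feedback signal whose meaning is unknown and may change with the context. Existing regret bounds for such personalized feedback assume that the reward can be decoded exactly. We determine when learning is possible without this assumption. We require only that one function in a known finite class has a mean larger by $\Delta$ under reward 1 than under reward 0. Contexts and feedback laws may be chosen adversarially.

For every set of admissible mean reward vectors, a single modulus gives a necessary and sufficient condition for sublinear regret, and for each rate between $\sqrt T$ and $T$. For the standard class of $K$ mean rewards with sum at most $\alpha<K/2$ and maximum at least $\theta$, we find an exact threshold. The regret is $O(\sqrt T)$ if $\theta>2\alpha/K$ or $2\Delta(1-\alpha/K)>1$, and it is linear otherwise. One algorithm attains all of the upper bounds, and it tolerates approximate violations of the assumptions.

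## 1 Introduction

Many interactive systems must improve without ever being told whether an action succeeded. For example, a recommender may observe how long a user stays on a page, but not whether the user was satisfied. A long visit suggests interest for one user and confusion for another, and for neither user is it conclusive. Maximizing a hidden reward from signals of this kind is called interaction-grounded learning, or IGL (Xie et al., 2021).

The usual approach is to (i) learn a decoder that turns feedback into rewards and (ii) optimize the decoded rewards. Xie et al. (2021) obtain regret $\tilde O(T^{2/3})$ in this way. Their feedback may be noisy, but its law given the reward must be the same in every context. Xie et al. (2022) let this law depend on the action. Maghakian et al. (2023) let it depend on the context, which is known as personalized feedback. Zhang et al. (2024) prove regret $\tilde O(T^{2/3})$ for personalized feedback, and Zhang et al. (2026) prove $\tilde O(T^{3/4})$ for a multi-step version. Both results assume i.i.d. contexts and a decoder that recovers every realized reward without error.

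The example above is both noisy and personalized. To our knowledge, neither a sublinear regret bound nor a condition for learnability is known in this case. The difficulty is that a noisy decoder reports the mean reward only up to an intercept and a slope. Both can change with the context, and a context may never appear twice, so they cannot be estimated.

Here, we characterize learnability under noisy personalized feedback. We define a modulus that measures how much two reward vectors can disagree about the best action while producing similar feedback. The modulus bounds the regret of every learner from below. We then give a learner whose regret is bounded from above in terms of the same modulus. It compares hypotheses in pairs and never commits to a decoder.

The two bounds determine which rates between $\sqrt T$ and $T$ are attainable, and we show that every exponent in this range occurs. For the reward class of Zhang et al. (2024), they give the exact amount of noise that can be tolerated.

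Section 2 defines the problem. Subsection 2.1 gives the lower bound, Subsection 2.2 presents the learner and the characterization, and Subsection 2.3 derives the threshold for sparse rewards. Section 3 extends the upper bounds to assumptions that hold only approximately. The appendix contains the proofs.

## 2 Learning under noisy personalized feedback

There are $K\ge2$ actions. For $u\in[0,1]^K$, let $a_u$ be the first action that maximizes $u$, and let
$$\operatorname{gap}_u(a)=\max_{a'}u_{a'}-u_a,\qquad s_u=\max_a u_a-\min_a u_a .$$
A *channel* is a pair $Q=(Q_0,Q_1)$ of distributions on a common space. For $z\in[0,1]$, write $Q_z=(1-z)Q_0+zQ_1$. The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $H^2\le2$ and dominates the total variation distance. The Euclidean norm is $\|\cdot\|$.

In each round $t=1,\dots,T$, the environment chooses a context $x_t\in\mathcal X$ and a channel $Q^t$ on a feedback space $\mathcal Y$. Both may depend on the whole past. The learner sees $x_t$, draws an action $a_t$ from a distribution $p_t$, and receives a feedback $y_t$. It sees neither the channel nor its reward $r_t\in\{0,1\}$.

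The learner knows:

- a set $\mathcal U\subseteq[0,1]^K$ of admissible mean reward vectors;
- a finite class $\mathcal F$ of functions $\mathcal X\to\mathcal U$;
- a finite class $\mathcal G$ of functions $\mathcal X\times\mathcal Y\to[0,1]$;
- a number $\Delta\in(0,1]$.

**Assumption 1 (Realizability).** There is $f^*\in\mathcal F$ such that, given the past, $x_t$, $Q^t$ and $a_t$, the reward $r_t$ has mean $f^*(x_t)_{a_t}$.

**Assumption 2 (Personalized feedback).** Given the same variables and $r_t$, the feedback $y_t$ has law $Q^t_{r_t}$.

**Assumption 3 (Separability).** There is $g^*\in\mathcal G$ such that, in every round,
$$\int g^*(x_t,y)\,dQ^t_1(y)-\int g^*(x_t,y)\,dQ^t_0(y)\ge\Delta .$$

Exact decoding is the case $\Delta=1$. For $\Delta<1$, the laws $Q_0^t$ and $Q_1^t$ may overlap and need not belong to any known family.

The regret is
$$\operatorname{Reg}_T=\sum_{t=1}^T\sum_a p_t(a)\operatorname{gap}_{f^*(x_t)}(a).$$

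### 2.1 Lower bound on the regret

**Definition 1.** Fix $\mathcal U$ and $\Delta$. The minimax regret is
$$M(T,N)=\sup_{\mathcal X,\mathcal Y,\mathcal F,\mathcal G:\ |\mathcal F||\mathcal G|\le N}\ \inf_{\text{learner}}\ \sup_{\text{environment}}\mathbb E[\operatorname{Reg}_T],$$
where the environment satisfies Assumptions 1–3.

Learning is hard when two reward vectors call for different actions but can produce similar feedback. The next definition measures this in the manner of Donoho and Liu (1991).

**Definition 2.** For $i\in\{1,2\}$, let $\mathcal C_i$ be the set of channels on pairs of bits $b=(b_1,b_2)$ such that $Q_1(b_i=1)-Q_0(b_i=1)\ge\Delta$. Define
$$d(u,v)^2=\min_{Q\in\mathcal C_1,\,Q'\in\mathcal C_2}\sum_aH^2(Q_{u_a},Q'_{v_a}),\qquad
\ell(u,v)=\min_a\,[\operatorname{gap}_u(a)+\operatorname{gap}_v(a)].$$
The *modulus* of $(\mathcal U,\Delta)$ is
$$\omega(z)=\sup\{\ell(u,v):u,v\in\mathcal U,\ d(u,v)\le z\},\qquad z\ge0 .$$

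The modulus is nondecreasing. It is at most 1, since $\ell(u,v)\le\operatorname{gap}_u(a_v)\le s_u$. It depends on neither the function classes nor the feedback space.

**Theorem 1.** If $N\ge4$ and $n=\lfloor\log_4N\rfloor$, then
$$M(T,N)\ge\frac T{16}\,\omega\big(\sqrt{n/T}\big).$$
This holds even for i.i.d. contexts and channels that are a fixed function of the context.

### 2.2 The tournament learner and its theoretical properties

Let $u=f^*(x_t)$. Under Assumptions 1 and 2, every $g\in\mathcal G$ satisfies, within round $t$,
$$\mathbb E[g(x_t,y_t)\mid a_t=a]=c_0+c\,u_a, \tag{1}$$
where $c_0$ and $c\in[-1,1]$ depend on $g$ and on the channel, but not on $a$. For $g^*$, the slope $c$ is at least $\Delta$. Identity (1) and the separability condition also underlie ratio estimators of class prevalence (Vaz et al., 2019). Xie et al. (2021) use the identity with a slope that does not depend on the context.

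A hypothesis is a pair $h=(f,g)\in\mathcal F\times\mathcal G$. It leaves the channel unspecified, but the observation laws that it allows form a convex set. Two hypotheses can therefore be compared by a test between convex sets (Le Cam, 1973; Birgé, 1983; Goldenshluger et al., 2015). We use the following bounded version.

**Lemma 1.** Let $\mathcal P$ and $\mathcal P'$ be nonempty convex compact sets of distributions on a finite set. Let $J$ be the minimum of $H^2(P,P')$ over $P\in\mathcal P$ and $P'\in\mathcal P'$. There is a function $\psi$ with $|\psi|\le2$ such that
$$\max_{P\in\mathcal P}\mathbb E_P\,e^{-\psi}\le1-J/8,\qquad \max_{P'\in\mathcal P'}\mathbb E_{P'}\,e^{\psi}\le1-J/8 .$$

Fix a round, an action distribution $p$, and hypotheses $h=(f,g)$ and $h'=(f',g')$. With $u=f(x_t)$ and $v=f'(x_t)$, consider two sets of laws for an action $a$ and a pair of bits $b$:
$$\{p(a)Q_{u_a}(b):Q\in\mathcal C_1\}\qquad\text{and}\qquad\{p(a)Q'_{v_a}(b):Q'\in\mathcal C_2\}. \tag{2}$$
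They are convex and compact, and their squared Hellinger distance is
$$J(h,h';p)=\min_{Q\in\mathcal C_1,\,Q'\in\mathcal C_2}\sum_ap(a)H^2(Q_{u_a},Q'_{v_a}).$$
This quantity is continuous and concave in $p$. Exchanging the bits shows that it is symmetric in $h$ and $h'$. Also $J(h,h;p)=0$, because $\mathcal C_1\cap\mathcal C_2\neq\emptyset$.

**Definition 3 (Tournament learner).** Fix $\gamma\ge1$, put $\eta=1/(128\gamma)$, and order the hypotheses arbitrarily. Let $\mu_1$ be uniform on $\mathcal F\times\mathcal G$. In round $t$, after seeing $x_t$, proceed as follows.

1. For each $h=(f,g)$, define
$$R_h(p)=\sum_ap(a)\operatorname{gap}_{f(x_t)}(a),\qquad I_h(p)=\sum_{h'}\mu_t(h')J(h,h';p).$$
Choose $p_t$ attaining $V_t=\min_p\sum_h\mu_t(h)\,[R_h(p)-\gamma I_h(p)]$.

2. Set $\tilde\mu_t(h)=\mu_t(h)\exp\{\eta R_h(p_t)-I_h(p_t)/32\}/W_t$, where $W_t$ is the normalizing constant.

3. Play $a_t\sim p_t$ and observe $y_t$. Draw $U_t$ uniformly from $[0,1]$, and set $Z_g=\mathbb 1\{U_t\le g(x_t,y_t)\}$ for each $g\in\mathcal G$.

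4. For $h<h'$, apply Lemma 1 to the sets (2) with $p=p_t$. Let $\psi_{h,h'}$ be the value of the resulting function at $(a_t,Z_g,Z_{g'})$. Put $\psi_{h',h}=-\psi_{h,h'}$ and $\psi_{h,h}=0$, and update
$$\mu_{t+1}(h)=\tilde\mu_t(h)\sum_{h'}\tilde\mu_t(h')\,\frac{2}{1+e^{-\psi_{h,h'}}}.$$

The fractions for $(h,h')$ and $(h',h)$ add up to 2, so $\mu_{t+1}$ is a probability distribution. It is the law of the winner of a match between two independent draws from $\tilde\mu_t$.

Several parts of this learner have precedents. Wu et al. (2023) combine pairwise robust tests in a multiplicative update for online classification with noisy labels. Appel and Kosoy (2025) study decision making when each model specifies convex sets of laws. Step 1 trades regret against information as in Russo and Van Roy (2016) and Foster et al. (2021). Step 2 is an optimistic tilt in the spirit of Zhang (2022). Our main contribution is to show that, in IGL, the trade-off in Step 1 is controlled by the modulus of Theorem 1.

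In the following, $N\ge\max\{2,|\mathcal F||\mathcal G|\}$. A regret bound *holds at level $L$* if it holds in both of these senses:

- with probability at least $1-\delta$, when $L=\log(N/\delta)$;
- in expectation, when $L=\log N$.

The learner is *tuned to $\kappa$* if $\gamma=\max\{1,\sqrt{KT/L}/(3\kappa)\}$.

**Theorem 2.** Suppose that $\omega(z)\le A+Bz$ for all $z\ge0$, where $A,B\ge0$. Under Assumptions 1–3, the tournament learner tuned to $\kappa=\Delta^{3/2}/(3B+6)$ satisfies, at level $L$,
$$\operatorname{Reg}_T\le\frac{4AT}{\Delta}+240\,(B+2)\sqrt{\frac{KTL}{\Delta^3}} .$$

The proof separates pairs of hypotheses according to the sign of the slope in (1). If the two hypotheses agree on the sign, their own preferred actions reveal any disagreement about which of these actions is better. If they disagree on the sign and still predict similar feedback, then one reward vector is nearly a reversed copy of the other. In that case every action is costly under one of them, and this cost justifies exploring all actions.

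Theorems 1 and 2 together give the characterization.

**Corollary 1.** Fix $K$, $\mathcal U$ and $\Delta$, on which the implied constants may depend, and let $N\ge4$.

1. $M(T,N)=o(T)$ if and only if $\omega(z)\to0$ as $z\to0$. Otherwise $M(T,N)=\Omega(T)$.
2. For each $\beta\in(0,1]$, $M(T,N)=O\big(T^{1-\beta/2}(\log N)^{\beta/2}\big)$ uniformly in $T$ and $N$ if and only if $\omega(z)=O(z^\beta)$.
3. If $\inf_{u\in\mathcal U}s_u>0$, then either $M(T,N)=O(\sqrt{T\log N})$ or $M(T,N)=\Omega(T)$.

Part 3 contrasts with finite partial monitoring, where some games have minimax regret of order $T^{2/3}$ (Bartók et al., 2014). Here, intermediate rates require reward vectors that are arbitrarily close to constant. With such vectors, every exponent occurs.

**Example 1.** Let $K=3$ and $\beta\in(0,1]$. Let $\mathcal U$ consist of the vectors
$$\big(\tfrac12,\tfrac12,\tfrac12\big)+\tfrac14\big(\pm s,\,-s^{1/\beta},\,\mp s\big),\qquad s\in[0,1].$$
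Then $z^\beta/2\le\omega(z)\le(5z/\Delta)^\beta$ for $z\le1$. Hence $M(T,N)=\Theta\big(T^{1-\beta/2}(\log N)^{\beta/2}\big)$ for $N\ge4$ and $T\ge\log N$.

### 2.3 The learnability threshold for sparse rewards

Following Zhang et al. (2024), consider
$$\mathcal U_{\alpha,\theta}=\Big\{u\in[0,1]^K:\ \sum_au_a\le\alpha,\ \max_au_a\ge\theta\Big\},$$
where $0<\alpha<K/2$ and $0\le\theta\le\min\{1,\alpha\}$. Write $\bar\alpha=\alpha/K$ and
$$\lambda=\max\{\Delta(\theta-2\bar\alpha),\ 2\Delta(1-\bar\alpha)-1\}.$$

**Theorem 3.** Let $\mathcal U=\mathcal U_{\alpha,\theta}$.

1. If $\lambda>0$, then under Assumptions 1–3 the tournament learner tuned to $\kappa=\lambda/10$ satisfies, at level $L$,
$$\operatorname{Reg}_T\le\frac{800\sqrt{KTL}}{\lambda}.$$
2. If $\lambda\le0$, then $M(T,N)\ge\bar\alpha T/8$ for every $N\ge4$.

Thus, if $\theta>2\alpha/K$, learning is possible for every $\Delta>0$. Otherwise, it is possible exactly when $\Delta>K/(2(K-\alpha))$.

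Zhang et al. (2024) treat $\Delta=1$ with i.i.d. contexts and $\theta>\alpha/(K-\alpha)$. Their regret bound is $O\big((KT/\sigma)^{2/3}\log^{1/3}(NT)\big)$, where $\sigma=\frac12\big(\frac\theta\alpha-\frac1{K-\alpha}\big)$. That setting is an endpoint of Part 1. Part 2 shows that their condition on $\theta$ is no longer sufficient under noise, since $\alpha/(K-\alpha)<2\alpha/K$.

The next result shows that Part 1 also has the right dependence on the other parameters.

**Proposition 1.** Let $\mathcal U=\mathcal U_{\alpha,\theta}$.

1. If $\theta\le3/4$, $k=\lfloor\alpha\rfloor\ge2$ and $N\ge k$, then
$$M(T,N)\ge\frac1{36}\min\Big\{T,\ \frac{\sqrt{kT\lfloor\log_kN\rfloor}}{\Delta}\Big\}.$$
2. If $\theta\le2\bar\alpha$ and $\lambda>0$, then $M(T,N)\ge\bar\alpha T/8$ whenever
$$T\le\frac{\Delta(1-\Delta)\lfloor\log_4N\rfloor}{K\lambda^2}.$$

In particular, fix $\bar\alpha$ and $\theta$ with $2\bar\alpha<\theta\le3/4$, and let $N\ge K\ge2/\bar\alpha$. The minimax regret is then $\min\{T,\sqrt{KT\log N}/\Delta\}$, up to a factor $O(\sqrt{\log K})$. Part 2 shows that the power of $\lambda$ in Theorem 3 cannot be improved as $\Delta$ approaches the threshold.

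## 3 Extension to approximately valid assumptions

In practice, the feedback may depend slightly on the action, and some users may give feedback that carries no information. The following assumption covers both cases.

**Assumption 4.** There are $f^*\in\mathcal F$, channels $Q^t$ satisfying Assumption 3, and numbers $\epsilon_t\ge0$, with $Q^t$ and $\epsilon_t$ determined before $a_t$ is drawn, such that:

1. for every $a$, the conditional law of $y_t$ given $a_t=a$ is within total variation distance $\epsilon_t$ of $Q^t_{f^*(x_t)_a}$;
2. $\sum_t\epsilon_t\le C$ almost surely, for a known constant $C$.

Regret is still measured with respect to $f^*$.

**Theorem 4.** Under Assumption 4, the upper bounds in Theorems 2 and 3 hold with $L$ replaced by $L+4C$, both in the tuning and in the bound.

Hence every learnable problem remains learnable when $C=o(T)$.

## 4 Final remarks

Exact decoding is not needed for IGL with personalized feedback. Learnability, and each rate between $\sqrt T$ and $T$, is determined by a comparison of two reward vectors through channels with four outputs. Although the upper bounds allow adversarial contexts and channels, the matching exponents already arise in i.i.d. environments.

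Some questions remain. The tournament learner solves a convex program for each pair of hypotheses, so it is not oracle-efficient, unlike the methods of Zhang et al. (2024) for exact decoders. For a general set $\mathcal U$, our bounds differ by polynomial factors in $K$ and $1/\Delta$, and they do not classify rates faster than $\sqrt T$. Finally, the learner needs to know $\Delta$, and identity (1) relies on the reward being binary.

## Appendix A. Proofs

**Proof of Theorem 1.** Take $u,v\in\mathcal U$ with $d(u,v)^2\le n/T$, and let $Q,Q'$ attain $d(u,v)$. Contexts are uniform on $\{1,\dots,n\}$, and $\mathcal Y=\{0,1\}^2$.

For $\sigma\in\{1,2\}^n$, give context $i$ the rewards and channel $(u,Q)$ if $\sigma_i=1$, and $(v,Q')$ if $\sigma_i=2$. Let $f_\sigma$ be the resulting reward function, and let $g_\sigma(i,b)=b_{\sigma_i}$. The classes of all $f_\sigma$ and all $g_\sigma$ satisfy $|\mathcal F||\mathcal G|\le4^n\le N$, and Assumptions 1–3 hold.

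Condition on the learner's random seed, and let $\sigma,\sigma'$ differ only at $i$. Given any past, the Hellinger affinity between the two laws of $(x_t,a_t,y_t)$ is at least $1-d(u,v)^2/(2n)\ge1-1/(2T)$. By induction, the laws $P,P'$ of the history before any round have affinity at least $(1-1/(2T))^T\ge1/2$. By Cauchy–Schwarz,
$$\int\min(dP,dP')\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\frac18 .$$

Every action has $\operatorname{gap}_u(a)+\operatorname{gap}_v(a)\ge\ell(u,v)$. Thus the expected regrets in round $t$ on the event $\{x_t=i\}$, under $\sigma$ and $\sigma'$, add up to at least $\ell(u,v)/(8n)$. Averaging over $\sigma$ and summing over $i$ and $t$ gives expected regret at least $T\ell(u,v)/16$. Take the supremum over $u,v$. ∎

**Proof of Lemma 1.** Consider $\mathbb E_Pe^{-\psi}+\mathbb E_{P'}e^\psi$ for $|\psi|\le1$. It is convex in $\psi$ and affine in $(P,P')$.

For fixed $(P,P')$, take $\psi=(P-P')/(2(P+P'))$, with $0/0=0$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the value is at most
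$$2-\frac14\sum\frac{(P-P')^2}{P+P'}\le2-\frac14H^2(P,P')\le 2-\frac J4 .$$
By the minimax theorem, there is one $\psi_0$ with $|\psi_0|\le1$ for which $m=\max_P\mathbb E_Pe^{-\psi_0}$ and $m'=\max_{P'}\mathbb E_{P'}e^{\psi_0}$ satisfy $m+m'\le2-J/4$.

Let $\psi=\psi_0+\frac12\log(m/m')$. Since $m,m'\in[1/e,e]$, we have $|\psi|\le2$. Both maxima now equal $\sqrt{mm'}\le1-J/8$. ∎

**Lemma 2.** Under Assumptions 1–3, suppose that $V_t\le V$ in every round, for a constant $V$. Then the tournament learner satisfies $\operatorname{Reg}_T\le128\gamma L+2TV$ at level $L$.

**Proof.** Let $h^*=(f^*,g^*)$, and omit the argument $p_t$. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $Q^t$.

For any $g'$, the bits $(Z_{g^*},Z_{g'})$ are generated from $r_t$ by a channel that does not depend on $a_t$. By Assumption 3, this channel lies in $\mathcal C_1$. With the bits in the opposite order, it lies in $\mathcal C_2$. Hence, whichever of $h^*$ and $h'$ comes first, Lemma 1 gives
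$$\mathbb E_t\,e^{-\psi_{h^*,h'}}\le1-J(h^*,h')/8 .$$
This also holds for $h'=h^*$. By convexity of $z\mapsto1/z$,
$$\frac{\tilde\mu_t(h^*)}{\mu_{t+1}(h^*)}\le\Lambda_t:=\sum_{h'}\tilde\mu_t(h')\,\frac{1+e^{-\psi_{h^*,h'}}}2 .$$
Since $0\le\eta R_h\le1/128$ and $0\le I_h/32\le1/16$, we have $\tilde\mu_t\ge\mu_t/2$. Therefore
$$\mathbb E_t\Lambda_t\le1-\frac1{16}\sum_{h'}\tilde\mu_t(h')J(h^*,h')\le e^{-I_{h^*}/32}. \tag{3}$$

By Step 2, it follows that $\mathbb E_t[\mu_t(h^*)/\mu_{t+1}(h^*)]\le W_te^{-\eta R_{h^*}}$. The quantity $R_{h^*}$ is the regret of round $t$. Thus
$$\exp\Big\{\eta\operatorname{Reg}_t-\sum_{j\le t}\log W_j\Big\}\Big/\mu_{t+1}(h^*)$$
is a nonnegative supermartingale with initial value at most $N$. Since $\mu_{T+1}(h^*)\le1$,
$$\mathbb E\exp\Big\{\eta\operatorname{Reg}_T-\sum_t\log W_t\Big\}\le N. \tag{4}$$

For $z\in[0,1]$ and $z'\in[0,1/2]$, we have $e^{z-z'}\le1+z-z'+z^2+z'^2\le1+2z-z'/2$. Hence
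$$\log W_t\le\sum_h\mu_t(h)\big[2\eta R_h-I_h/64\big]=2\eta V_t .$$
Applying Markov's inequality to (4) gives the bound in probability. Applying Jensen's inequality gives the bound in expectation. ∎

It remains to bound $V_t$. A *configuration* is a tuple $(u,v,Q,Q')$ with $u,v\in\mathcal U$, $Q\in\mathcal C_1$ and $Q'\in\mathcal C_2$. For a configuration, define
$$D_a=H(Q_{u_a},Q'_{v_a}),\qquad c=(Q_1-Q_0)(b_1=1),\qquad c'=(Q'_1-Q'_0)(b_1=1).$$
Then $\Delta\le c\le1$, $|c'|\le1$ and $d(u,v)\le\|D\|$. The configuration is *aligned* if $c'\ge0$, and *reversed* otherwise.

As in (1), the vector $w_a=Q_{u_a}(b_1=1)-Q'_{v_a}(b_1=1)$ satisfies
$$w_a=\text{const}+cu_a-c'v_a,\qquad|w_a|\le D_a. \tag{5}$$

**Lemma 3.**

1. An aligned configuration satisfies $\Delta\operatorname{gap}_u(a_v)\le D_{a_u}+D_{a_v}$. In particular, $\ell(u,v)\le2\|D\|/\Delta$.
2. A reversed configuration satisfies $\Delta s_u\le\ell(u,v)+2\|D\|$.
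3. Every configuration satisfies $\Delta s_v\le s_u+2\|D\|$.

**Proof.** For Part 1, (5) gives $w_{a_u}-w_{a_v}=c\operatorname{gap}_u(a_v)+c'\operatorname{gap}_v(a_u)\ge\Delta\operatorname{gap}_u(a_v)$.

For Part 2, let $a^-$ minimize $u$. For every $a$,
$$2\|D\|\ge w_a-w_{a^-}=c\,(s_u-\operatorname{gap}_u(a))+|c'|(v_a-v_{a^-})\ge\Delta s_u-\operatorname{gap}_u(a)-\operatorname{gap}_v(a).$$
Choose $a$ attaining $\ell(u,v)$.

For Part 3, compare an action that maximizes $v$ with one that minimizes it. The probabilities of $\{b_2=1\}$ at these two actions differ by at least $\Delta s_v$ under $(v,Q')$, and by at most $s_u$ under $(u,Q)$. The two differences are within $2\|D\|$ of each other. ∎

**Lemma 4.** Let $0<\kappa\le\Delta$ and $s_*\ge0$. Suppose that one of the following holds.

- (I) Every reversed configuration has $\|D\|\ge\kappa$.
- (II) $\kappa^2\le\Delta/8$, and every reversed configuration with $s_u>s_*$ has $\|D\|^2\ge2\kappa^2s_u^2/\Delta$.

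Then $V_t\le s_*+6K/(\gamma\kappa^2)$. Consequently, the learner tuned to $\kappa$ satisfies, at level $L$,
$$\operatorname{Reg}_T\le2s_*T+80\sqrt{KTL}/\kappa .$$

**Proof.** Draw $h,h'$ independently from $\mu_t$, and let $u,v$ be their reward vectors at $x_t$. Expectations in this proof refer to these draws. Put $S=\mathbb Es_u$ and $\varepsilon=2K/(\gamma\kappa^2)$. If $S\le2\varepsilon$, then $V_t\le S\le2\varepsilon$ and the first claim holds.

Otherwise, let $\rho=\varepsilon/S<1/2$, let $q$ be the law of $a_v$, and take
$$p(a)=(1-\rho)q(a)+\rho/K .$$
For each $(h,h')$, choose channels attaining $J(h,h';p)$. This gives a random configuration, and
$$\bar I:=\mathbb EI_h(p)=\mathbb E\sum_ap(a)D_a^2 .$$

Since $p\ge q/2$, Cauchy–Schwarz gives
$$\mathbb ED_{a_u}\le\big(\mathbb E[1/p(a_u)]\big)^{1/2}\big(\mathbb E[p(a_u)D_{a_u}^2]\big)^{1/2}\le\sqrt{2K\bar I}.$$
The same bound holds for $\mathbb ED_{a_v}$. Since $p\ge\rho/K$,
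$$\mathbb E\|D\|^2\le KS\bar I/\varepsilon. \tag{6}$$

Let $\mathbb 1_{\rm rev}$ indicate that the configuration is reversed. By Lemma 3(1) and the inequality between arithmetic and geometric means,
$$
\begin{aligned}
\mathbb ER_h(p)&\le\rho S+\mathbb E\operatorname{gap}_u(a_v)\\
&\le\varepsilon+\frac2\Delta\sqrt{2K\bar I}+\mathbb E[s_u\mathbb 1_{\rm rev}]\\
&\le\varepsilon+\frac{4K}{\gamma\Delta^2}+\frac{\gamma\bar I}2+\mathbb E[s_u\mathbb 1_{\rm rev}].
\end{aligned}\tag{7}
$$

We claim that
$$\kappa^2S\,\big(\mathbb E[s_u\mathbb 1_{\rm rev}]-s_*\big)\le\mathbb E\|D\|^2. \tag{8}$$
Under (I), this follows from $S\le1$ and $s_u\le1$. Under (II), condition on an $h$ with $s_u>s_*$, and consider two cases.

- If $s_u\ge\Delta S/2$, then (II) gives $\|D\|^2\ge\kappa^2Ss_u\mathbb 1_{\rm rev}$.
- If $s_u<\Delta S/2$, then Lemma 3(3) and the independence of $h'$ give $\mathbb E[\|D\|\mid h]\ge(\Delta S-s_u)/2\ge\Delta S/4$. Therefore
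$$\mathbb E[\|D\|^2\mid h]\ge\Delta^2S^2/16\ge\Delta Ss_u/8\ge\kappa^2Ss_u .$$

Hypotheses with $s_u\le s_*$ contribute at most $s_*$ to $\mathbb E[s_u\mathbb 1_{\rm rev}]$. Averaging over $h$ proves (8).

By (6) and (8), $\mathbb E[s_u\mathbb 1_{\rm rev}]\le s_*+\gamma\bar I/2$. Substituting into (7) and using $\kappa\le\Delta$,
$$V_t\le\mathbb ER_h(p)-\gamma\bar I\le s_*+\frac{6K}{\gamma\kappa^2}.$$

Lemma 2 now bounds the regret by $2s_*T+128\gamma L+12KT/(\gamma\kappa^2)$. If $\gamma=\sqrt{KT/L}/(3\kappa)$, the last two terms add up to less than $80\sqrt{KTL}/\kappa$. Otherwise $\sqrt{KT/L}<3\kappa$, so $80\sqrt{KTL}/\kappa>T$ and the bound is trivial. ∎

**Proof of Theorem 2.** Every configuration has $\ell(u,v)\le\omega(\|D\|)\le A+B\|D\|$. If it is reversed, Lemma 3(2) gives $\Delta s_u\le A+(B+2)\|D\|$. When $s_u>s_*:=2A/\Delta$, it follows that
$$\|D\|^2\ge\frac{\Delta^2s_u^2}{4(B+2)^2}\ge\frac{2\kappa^2s_u^2}{\Delta}.$$
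Also $\kappa\le\Delta$ and $\kappa^2\le\Delta/36$. Apply Lemma 4 under condition (II). ∎

**Proof of Corollary 1.** *Part 1.* If $\omega(z)$ does not tend to 0, then monotonicity and Theorem 1 give linear regret. Otherwise, for each $A>0$ there is $z_0>0$ with $\omega(z_0)\le A$. Then $\omega(z)\le A+z/z_0$ for all $z$. Theorem 2 gives $\limsup_TM(T,N)/T\le4A/\Delta$, and $A$ is arbitrary.

*Part 2.* Suppose that $\omega(z)\le C_0z^\beta$, and let $\varepsilon=\sqrt{(\log N)/T}$. If $\varepsilon>1$, use $M(T,N)\le T$. Otherwise, apply Theorem 2 with
$$\omega(z)\le C_0\varepsilon^\beta+C_0\varepsilon^{\beta-1}z$$
to obtain $M(T,N)=O(T\varepsilon^\beta)$. Conversely, the regret bound for $N=4$ and Theorem 1 give $\omega(T^{-1/2})=O(T^{-\beta/2})$. Since $\omega$ is monotone and bounded, $\omega(z)=O(z^\beta)$.

*Part 3.* By Part 1, we may assume that $\omega(z)\to0$. Choose $z_0>0$ with $\omega(z_0)+2z_0<\Delta\inf_us_u$. If $d(u,v)\le z_0$, then by Lemma 3(2) the channels attaining $d(u,v)$ form an aligned configuration. Lemma 3(1) then gives $\ell(u,v)\le2d(u,v)/\Delta$. Hence $\omega(z)\le\max\{2/\Delta,1/z_0\}\,z$, and Part 2 applies with $\beta=1$. ∎

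**Proof of Example 1.** Let $\phi(u)=u_1-2u_2+u_3$, which vanishes on constant vectors. A vector in $\mathcal U$ with parameter $s$ has $\phi(u)=s^{1/\beta}/2\ge0$ and $s_u=s/2$.

For a reversed configuration, (5) gives
$$\Delta s^{1/\beta}/2\le c\,\phi(u)+|c'|\,\phi(v)=\phi(w)\le\sqrt6\,\|D\|.$$
Thus $\ell(u,v)\le s_u\le(5\|D\|/\Delta)^\beta$. For an aligned configuration, the same bound on $\ell(u,v)$ follows from $\ell(u,v)\le\min\{1,2\|D\|/\Delta\}$. This proves the upper bound on $\omega$.

For the lower bound, let $u,v$ have the same $s$ and opposite signs, so that $\ell(u,v)=s/2$. Let $Q$ output $(r,1-r)$ on reward $r$, and let $Q'$ output $(1-r,r)$. The feedback laws agree at actions 1 and 3. At action 2 they are Bernoulli laws with means $\frac12\mp\frac14s^{1/\beta}$, whose Hellinger distance is at most $s^{1/\beta}$. Take $s=z^\beta$. ∎

**Proof of Theorem 3.** *Part 1.* Note that $\lambda\le\Delta$. Consider a reversed configuration, and let $\bar u,\bar v\le\bar\alpha$ be the averages of the entries of $u$ and $v$.

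Suppose first that $\lambda=\Delta(\theta-2\bar\alpha)>0$. For $m\in\mathbb R^K$, define
$$\phi(m)=m_{a_u}+m_{a_v}-\frac2K\sum_am_a .$$
Both $\phi(u)$ and $\phi(v)$ are at least $\theta-2\bar\alpha$. The coefficient vector of $\phi$ is the projection of $e_{a_u}+e_{a_v}$ orthogonal to the constants, so its norm is at most 2. By (5),
$$2\|D\|\ge\phi(w)=c\,\phi(u)+|c'|\,\phi(v)\ge\lambda .$$
Thus condition (I) of Lemma 4 holds with $\kappa=\lambda/10$.

Suppose next that $\lambda=2\Delta(1-\bar\alpha)-1>0$, so that $\Delta>1/2$. Assume $s_u>0$ and let $\varepsilon=\|D\|/s_u$. We show that $\varepsilon\ge\lambda/5$.

Let $\zeta=Q_1-Q_0$ and $\zeta'=Q'_1-Q'_0$. On signed measures of total mass zero, use the norm $\|\zeta\|_{\rm TV}=\max_E\zeta(E)$. Both $\zeta$ and $\zeta'$ have norm at least $\Delta$. Let $a^-$ minimize $u$, and put $\tau=(v_{a_u}-v_{a^-})/s_u$. Since
$$s_u(\zeta-\tau\zeta')=\big(Q_{u_{a_u}}-Q'_{v_{a_u}}\big)-\big(Q_{u_{a^-}}-Q'_{v_{a^-}}\big),$$
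we have $\|\zeta-\tau\zeta'\|_{\rm TV}\le2\varepsilon$.

If $\tau\ge0$, evaluating on $\{b_1=1\}$ gives $2\varepsilon\ge c-\tau c'\ge\Delta\ge\lambda$.

If $\tau<0$, choose $E$ with $\zeta'(E)=\|\zeta'\|_{\rm TV}$. Then
$$\zeta(E)\le-\|\tau\zeta'\|_{\rm TV}+2\varepsilon\le-\|\zeta\|_{\rm TV}+4\varepsilon\le-\Delta+4\varepsilon .$$
Averaging over actions gives $|Q'_{\bar v}(E)-Q_{\bar u}(E)|\le\|D\|\le\varepsilon$. Since $Q_1=Q_{\bar u}+(1-\bar u)\zeta$ and $Q'_1=Q'_{\bar v}+(1-\bar v)\zeta'$,
$$1\ge Q'_1(E)-Q_1(E)\ge-\varepsilon+(1-\bar v)\Delta+(1-\bar u)(\Delta-4\varepsilon)\ge2\Delta(1-\bar\alpha)-5\varepsilon .$$

For either sign of $\tau$, we obtain $\varepsilon\ge\lambda/5$. With $\kappa=\lambda/10$, we have $2\kappa^2/\Delta\le\lambda^2/25$ and $\kappa^2\le\Delta/8$. Thus condition (II) holds with $s_*=0$. In both regimes, Lemma 4 with $s_*=0$ gives the bound.

*Part 2.* Here $\theta\le2\bar\alpha$ and $2\Delta(1-\bar\alpha)\le1$. The vectors
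$$u=(2\bar\alpha,0,\bar\alpha,\dots,\bar\alpha),\qquad v=(0,2\bar\alpha,\bar\alpha,\dots,\bar\alpha) \tag{9}$$
belong to $\mathcal U_{\alpha,\theta}$. They satisfy $u_a+v_a=2\bar\alpha$ for every $a$, so $\ell(u,v)=2\bar\alpha$.

Take channels with $b_2=1-b_1$ and
$$Q_r(b_1=1)=\Delta(1-2\bar\alpha+r),\qquad Q'_r(b_1=1)=\Delta(1-r).$$
These numbers lie in $[0,1]$, and $Q\in\mathcal C_1$, $Q'\in\mathcal C_2$. Moreover, $Q_{u_a}=Q'_{v_a}$ for every $a$. Hence $\omega(0)\ge2\bar\alpha$, and Theorem 1 applies. ∎

**Proof of Proposition 1.** *Part 1.* We adapt the standard bandit lower bound (Auer et al., 2002; Agarwal et al., 2012). Let
$$n=\lfloor\log_kN\rfloor,\qquad\varepsilon=\tfrac19\min\{1,\sqrt{nk/T}/\Delta\}.$$
Contexts are uniform on $\{1,\dots,n\}$. In each context, the first $k$ actions have mean $3/4$, except for one hidden action among them with mean $3/4+\varepsilon$. All other actions have mean 0. The feedback on reward $r$ is Bernoulli with mean $\frac12+\Delta(r-\frac12)$, and $\mathcal G$ contains only $g(x,y)=y$. The reward vectors lie in $\mathcal U_{\alpha,\theta}$, and $|\mathcal F||\mathcal G|=k^n\le N$.

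Fix a context $i$ and the hidden actions of the other contexts. Let $P_j$ be the law of the interaction when the hidden action at $i$ is $j$. Let $P_0$ be the law when no action at $i$ is raised. Let $T_j$ count the rounds with $(x_t,a_t)=(i,j)$.

The Bernoulli means that differ between $P_0$ and $P_j$ lie in $[1/2,7/8]$. The chain rule therefore gives $\mathrm{KL}(P_0\|P_j)\le10\Delta^2\varepsilon^2\,\mathbb E_0T_j$. Also $\sum_j\mathbb E_0T_j\le T/n$. Apply Pinsker's inequality to the history before round $t$, and then Jensen's inequality, to obtain
$$\frac1k\sum_jP_j(a_t=j\mid x_t=i)\le\frac1k+\sqrt{\frac{5\Delta^2\varepsilon^2T}{nk}}\le\frac34 .$$
With independent uniform hidden actions, each round thus has expected regret at least $\varepsilon/4$.

*Part 2.* Here $\lambda=2\Delta(1-\bar\alpha)-1$, and the claim is vacuous unless $\Delta<1$ and $N\ge4$. Use the vectors (9), and channels with $b_2=1-b_1$ and
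$$Q_r(b_1=1)=1-\Delta+\Delta r,\qquad Q'_r(b_1=1)=\Delta(1-r).$$
At each action, the two feedback means lie in $[1-\Delta,\Delta]$ and differ by $\lambda$. Bounding $H^2$ by the $\chi^2$ divergence gives $d(u,v)^2\le K\lambda^2/(\Delta(1-\Delta))$. For the stated range of $T$, this is at most $\lfloor\log_4N\rfloor/T$. Theorem 1 and $\ell(u,v)=2\bar\alpha$ complete the proof. ∎

**Proof of Theorem 4.** In the proofs of the upper bounds, the law of the feedback is used only to obtain (3). Since $|\psi|\le2$, the variable $\Lambda_t$ takes values in an interval of length $(e^2-e^{-2})/2<3.7$. Under Assumption 4, and using $I_{h^*}\le2$,
$$\mathbb E_t\Lambda_t\le e^{-I_{h^*}/32}+3.7\,\epsilon_t\le e^{-I_{h^*}/32}(1+4\epsilon_t)\le e^{-I_{h^*}/32+4\epsilon_t}.$$
Multiplying the process in Lemma 2 by $\exp\{-4\sum_{j\le t}\epsilon_j\}$ therefore gives a supermartingale. Thus (4) holds with $Ne^{4C}$ in place of $N$, which replaces $L$ by $L+4C$. The bounds on $V_t$ are unchanged. ∎
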